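\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Uniqueness and non-uniqueness for the Riccati equation\\
of abstract parabolic boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integral Riccati equation of a nonautonomous parabolic regulator problem is
studied under the hypotheses of Acquistapace and Terreni. These include the
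closedness of $P_T^{1/2}L_{0T}$, where $P_T$ is the final cost operator and
$L_{0T}$ maps the control to the final state; we only need closability.
Acquistapace and Bartaloni have stated that the equation has a unique solution
in a natural class $\cQ$. We show by an explicit autonomous example that this
statement is false, and we give short proofs of the results that replace it.
Under the above hypotheses, the solution in $\cQ$ is unique if and only if
$P_T^{1/2}L_{0T}$ is bounded. In all cases, exactly one solution in $\cQ$ has
feedback controls that are limits of bounded controls in the graph norm of
this operator, and it is the largest solution.
\end{abstract}

\setcounter{section}{-1}
\section{Introduction}

Fix $T>0$ and two complex Hilbert spaces $H$ and $U$. Given $s\in[0,T[$ and
$x\in H$, the parabolic regulator problem asks for a control
$u\in L^2(s,T;U)$ that minimizes
\begin{equation}\label{J}
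J_s(x,u)=\int_s^T\big(\|M(r)^{1/2}y(r)\|^2+\|N(r)^{1/2}u(r)\|^2\big)\,dr
+\|P_T^{1/2}y(T)\|^2,
\end{equation}
where the state is
\begin{equation}\label{state}
y(t)=U(t,s)x-\int_s^tU(t,r)A(r)G(r)u(r)\,dr .
\end{equation}
Here $U(t,s)$ is the evolution operator of a family $A(t)$ of generators of
analytic semigroups, and $G(t)$ lifts boundary data. The operator
$[-A(t)]^\alpha G(t)$ is assumed bounded only for some $\alpha<1/2$, so the map
$L_{0T}:u\mapsto y(T)$ (for $s=0$, $x=0$) may be unbounded. The Riccati
equation of the problem, in integral form, is
\begin{equation}\label{IRE}
\begin{split}
Q(t)={}&U(T,t)^*P_TU(T,t)\\
&+\int_t^TU(r,t)^*\big[M(r)-Q(r)A(r)G(r)N(r)^{-1}G(r)^*A(r)^*Q(r)\big]U(r,t)\,dr .
\end{split}
\end{equation}
The literature contains the following statements about it.
\begin{description}
\item[(i)] A solution exists if $P_T^{1/2}L_{0T}$ is closed. This is due to
Lasiecka and Triggiani in the autonomous case \cite[Chapter 1]{LT}, and to
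Acquistapace and Terreni in general \cite{AT1,AT2}. An example of Flandoli
\cite{F1} shows that some such condition is needed.
\item[(ii)] The solution is unique if $P_T$ is smoothing, for instance if
$[-A(T)^*]^{2\beta}P_T$ is bounded for some $\beta>\frac12-\alpha$; see
\cite{F2,AFT,LT,BDDM}.
\item[(iii)] According to Acquistapace and Bartaloni \cite[Theorem 1.9]{AB},
the hypotheses of (i) already imply uniqueness in the class $\cQ$ defined in
Section \ref{sec:main}.
\end{description}

We set out to simplify the proof of (iii). That cannot be done at full
strength, because \emph{statement {\rm(iii)} is false}. Theorem \ref{counter}
gives two explicit solutions in $\cQ$ for a diagonal problem with $P_T=I$, and
Remark \ref{gap} locates the incorrect step in \cite{AB}.

Theorem \ref{main} is the correct version. It shows that the conclusion of
(iii) holds exactly when $P_T^{1/2}L_{0T}$ is bounded, so it proves (iii) in
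every case in which (iii) is true. It also restores uniqueness for all the
data allowed in (i), by adding one requirement on the solution: its feedback
controls must be admissible, in the sense of Section \ref{sec:main}. With the
same notion of admissibility we recover the regularity of the optimal state
asserted in \cite[Theorem 1.10]{AB}.

Our uniqueness argument starts from the fundamental identity of dynamic
programming (see \cite{BDDM}). Acquistapace and Bucci \cite{ABu} used this
identity to prove uniqueness for another class of systems, with $P_T=0$. In
\cite[Section 3.1]{AB} it is used to bound every solution by the optimal cost.
We read the identity as saying that a certain linear map is an isometry, so
that it extends by continuity from bounded to admissible controls. Uniqueness
then takes a few lines, with no analysis of weak limits at $T$.

To construct solutions we combine two classical devices: subtracting a
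particular solution of the Riccati equation, and representing a closed form by
an operator \cite[Chapter VI]{Ka}. The equation does not determine the domain
of the form, and this is why uniqueness fails. The rank-one correction in the
counterexample is modelled on Krein's resolvent formula (see \cite{AK}). No
result on Riccati equations is used without proof.

\section{Assumptions and main results}\label{sec:main}

We write $\Sigma^+(H)$ for the bounded non-negative selfadjoint operators on
$H$, $\|\cdot\|_p$ for $L^p$ norms in time, and $c$ for constants. The first
two hypotheses collect Hypotheses 1.1--1.6 of \cite{AB}.

\begin{hypothesis}\label{h1}
The operators $A(t)$, $t\in[0,T]$, generate analytic semigroups on $H$. There
are $\vartheta\in\,]\frac\pi2,\pi[$ and $\rho,\mu\in\,]0,1]$, with
$\delta:=\rho+\mu-1\in\,]0,\frac12[$, such that on the closed sector
$|\arg\lambda|\le\vartheta$
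\begin{gather*}
\|(\lambda-A(t))^{-1}\|\le c(1+|\lambda|)^{-1},\\
\|A(t)(\lambda-A(t))^{-1}[A(t)^{-1}-A(s)^{-1}]\|\le c|t-s|^\mu(1+|\lambda|)^{-\rho},
\end{gather*}
and likewise for $A(\cdot)^*$. The associated evolution operator $U(t,s)$ is
strongly continuous for $s\le t$. For $\eta,\gamma\in[0,1]$ the operators
\[
X(t,s)=[-A(t)]^\eta U(t,s)[-A(s)]^{-\gamma},\qquad
Y(t,s)=[-A(s)^*]^\eta U(t,s)^*[-A(t)^*]^{-\gamma}
\]
are strongly continuous and satisfy, for $s<r<t$,\footnote{In
\cite[Hypothesis 1.3]{AB} the first exponent is printed as $\eta-\gamma$. This
is a misprint: it would exclude every unbounded constant generator.}
\begin{align*}
\|X(t,s)\|+\|Y(t,s)\|&\le c\,[1+(t-s)^{\gamma-\eta}],\\
\|X(t,s)-X(r,s)\|&\le c\,(t-r)^\delta[1+(r-s)^{\gamma-\eta-\delta}],\\
\|Y(t,r)-Y(t,s)\|&\le c\,(r-s)^\delta[1+(t-r)^{\gamma-\eta-\delta}].
\end{align*}
\end{hypothesis}

\begin{hypothesis}\label{h2}
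For some $\alpha\in\,]\delta,\frac12[$ we have
$[-A(\cdot)]^\alpha G(\cdot)\in C^\delta([0,T],\cL(U,H))$. Moreover
$M\in C^\delta([0,T],\Sigma^+(H))$, $N\in C^\delta([0,T],\Sigma^+(U))$, and
$N(t)\ge\nu I$ for some $\nu>0$.
\end{hypothesis}

The expressions $-G(t)^*A(t)^*$ and $-U(t,s)A(s)G(s)$ stand for
\[
B(t)^*:=\big([-A(t)]^\alpha G(t)\big)^*[-A(t)^*]^{1-\alpha}
\qquad\text{and}\qquad k(t,s):=[B(s)^*U(t,s)^*]^* .
\]
Put also $E(t,s)=[-A(s)^*]^{1-\alpha}U(t,s)^*$. By the hypotheses, $U$, $E$ and
$k$ are norm continuous for $s<t$, both $U(T,t)$ and $U(T,t)^*$ tend strongly
to $I$ as $t\to T$, and
\begin{equation}\label{kernel}
\|E(t,s)\|+\|k(t,s)\|\le c(t-s)^{\alpha-1},\qquad
k(t,s)=U(t,r)k(r,s)\quad(s<r\le t).
\end{equation}
The state is $y=U(\cdot,s)x+L_su$, where $L_su(t)=\int_s^tk(t,r)u(r)\,dr$. The
operator $L_s$ is bounded from $L^2(s,T;U)$ to $L^2(s,T;H)$ and from
$L^\infty(s,T;U)$ to $C([s,T],H)$. If $u$ is bounded on $[s,t]$, then
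\begin{equation}\label{stop}
U(r,t)y(t)=U(r,s)x+\int_s^tk(r,q)u(q)\,dq,\qquad t\le r\le T .
\end{equation}
As in \cite{AB}, let $L_{0T}u=A(T)\int_0^TA(T)^{-1}k(T,r)u(r)\,dr$, for those
$u\in L^2(0,T;U)$ for which the integral lies in $D(A(T))$. Since
$A(T)^{-1}k(T,\cdot)$ is bounded, $L_{0T}$ is closed.

\begin{hypothesis}\label{h3}
$P_T\in\Sigma^+(H)$, and $P_T^{1/2}L_{0T}$ is closable from $L^2(0,T;U)$ to $H$.
\end{hypothesis}

This is implied by Hypothesis 1.7 of \cite{AB}, which asks that the operator be
closed. Let $K_0$ be its restriction to bounded controls,
\[
K_0u=P_T^{1/2}\int_0^Tk(T,r)u(r)\,dr,\qquad u\in L^\infty(0,T;U),
\]
and let $K$ be the closure of $K_0$. If $K$ is bounded, it is everywhere
defined, and so it equals the closure of $P_T^{1/2}L_{0T}$. Hence $K$ is
bounded if and only if $P_T^{1/2}L_{0T}$ is.

Controls on $[s,T]$ are always extended by zero to $[0,T]$. We call
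$u\in L^2(s,T;U)$ \emph{admissible} if $u\in D(K)$, and we then read
$P_T^{1/2}y(T)$ in \eqref{J} as $P_T^{1/2}U(T,s)x+Ku$. For admissible $u$ there
are
\begin{equation}\label{approx}
u_n\in L^\infty(s,T;U)\quad\text{with}\quad \|u_n-u\|_2\to0,\quad Ku_n\to Ku .
\end{equation}
Indeed, approximations on $[0,T]$ can be cut off on $[0,s]$, where
$k(T,\cdot)$ is bounded.

The class $\cQ$ of \cite[(1.9)]{AB} consists of the bounded, norm continuous
functions $Q:[0,T[\,\to\Sigma^+(H)$ such that
\[
Q(t)\to P_T\ \text{ strongly as }t\to T,\qquad
\|[-A(t)^*]^{1-\alpha}Q(t)\|\le c(T-t)^{\alpha-1}.
\]
Given $Q$, we always write
\[
F(t)=B(t)^*Q(t),\qquad S(t)=M(t)-F(t)^*N(t)^{-1}F(t).
\]
Following \cite[(2.1)]{AB}, we call $Q\in\cQ$ a \emph{solution} if, for
$0\le t\le\tau<T$,
\begin{equation}\label{local}
Q(t)=U(\tau,t)^*Q(\tau)U(\tau,t)+\int_t^\tau U(r,t)^*S(r)U(r,t)\,dr
\end{equation}
in the weak sense. This is equivalent to the weak form of \eqref{IRE}. In one
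direction, subtract the equations at $t$ and $\tau$. In the other, let
$\tau\to T$, using monotone convergence and polarization.

The \emph{feedback control} of a solution $Q$, for the data $(s,x)$, is the
function $\bar u$ determined on $[s,T[$ by the closed loop equation (see Lemma
\ref{loop})
\begin{equation}\label{cl}
\bar u=-N^{-1}F\bar y,\qquad \bar y=U(\cdot,s)x+L_s\bar u .
\end{equation}
We can now state the results.

\begin{theorem}\label{counter}
For all $T>0$ and $\alpha\in\,]0,\frac12[$ there is an autonomous problem with
$A=A^*$, $M=0$, $N=I$ and $P_T=I$, satisfying Hypotheses \ref{h1}--\ref{h3} with
$P_T^{1/2}L_{0T}$ closed, for which \eqref{IRE} has two distinct solutions in
$\cQ$. For both, the integral in \eqref{IRE} converges absolutely in $\cL(H)$.
\end{theorem}

\begin{theorem}\label{main}
Assume Hypotheses \ref{h1}--\ref{h3}.
\begin{description}
\item[(a)] There is exactly one solution $P\in\cQ$ whose feedback controls are
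admissible for all $(s,x)$. Every solution $Q\in\cQ$ satisfies $Q\le P$, and
\[
\ip{P(s)x}{x}=\min\{J_s(x,u):u\text{ admissible}\}.
\]
The minimum is attained only at the feedback control of $P$.
\item[(b)] If $P_T^{1/2}L_{0T}$ is bounded, $P$ is the only solution in $\cQ$.
\item[(c)] If $P_T^{1/2}L_{0T}$ is unbounded, there are infinitely many
solutions in $\cQ$.
\end{description}
\end{theorem}

\begin{theorem}\label{reg}
Assume Hypotheses \ref{h1}--\ref{h3}, and let $(\widehat y,\widehat u)$ be the
optimal pair of Theorem \ref{main}{\rm(a)}. Then
$t\mapsto P(t)^{1/2}\widehat y(t)$ extends continuously to $[s,T]$, with value
$P_T^{1/2}U(T,s)x+K\widehat u$ at $T$.
\end{theorem}

\begin{remark}
The smoothing case falls under Theorem \ref{main}(b). Suppose that
$[-A(T)^*]^\beta P_T^{1/2}$ is bounded for some
$\beta\in\,]\frac12-\alpha,1]$. Then
$\|P_T^{1/2}k(T,t)\|\le c[1+(T-t)^{\alpha+\beta-1}]$, which is square
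integrable, so $K$ is bounded.
\end{remark}

\begin{remark}
In \cite{AB} the cost is minimized over $D(L_{0T})$. Formula (1.8) there,
quoted from \cite{AT1}, states that
$D(L_{0T}^*)=\{\eta:k(T,\cdot)^*\eta\in L^2\}$. This set is the domain of the
adjoint of $L_{0T}|_{L^\infty}$, so the formula says that $L^\infty$ is a core
for $L_{0T}$. Granting it, $K=P_T^{1/2}L_{0T}$ whenever the latter is closed.
The two notions of admissibility then agree, and $P$ is the solution of
\cite{AT1,AT2}. We have not re-proved that formula, and none of our theorems
depends on it.
\end{remark}

\section{Auxiliary results}

Given $Q$, and a control $u$ with state $y$, we measure the deviation from the
feedback law by
\[
e=N^{1/2}u+N^{-1/2}Fy .
\]
The first two lemmas are standard; compare \cite[Lemmas 2.1 and 2.2]{AB}.

\begin{lemma}[Fundamental identity]\label{fund}
Let $s<\tau\le T$. Let $Q:[s,\tau]\to\cL(H)$ be selfadjoint, with
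$[-A(\cdot)^*]^{1-\alpha}Q(\cdot)$ bounded, and let \eqref{local} hold for
$t\in[s,\tau]$. Then $F$ is norm continuous on $[s,\tau[$, and for all $x\in H$
and $u\in L^\infty(s,\tau;U)$
\begin{equation}\label{id}
\ip{Q(\tau)y(\tau)}{y(\tau)}+\int_s^\tau\big(\|M^{1/2}y\|^2+\|N^{1/2}u\|^2\big)\,dr
=\ip{Q(s)x}{x}+\int_s^\tau\|e\|^2\,dr .
\end{equation}
\end{lemma}

A short proof is given in Appendix \ref{appA}.

We recall an elementary fact. If a Volterra operator $V$ has a kernel bounded
by $c(t-r)^{\alpha-1}$, then the kernel of $V^n$ is bounded by
$(c\Gamma(\alpha))^n(t-r)^{n\alpha-1}/\Gamma(n\alpha)$. Hence the Neumann series
inverts $I+V$ in each of the spaces $C$, $L^2$ and $L^\infty$.

\begin{lemma}\label{loop}
If $Q\in\cQ$ is a solution, then \eqref{cl} has a unique solution with
$\bar y\in C([s,T[\,,H)$, and $\bar u\in L^2(s,T;U)$.
\end{lemma}

\begin{proof}
On each $[s,\tau]$ with $\tau<T$, \eqref{cl} is a Volterra equation of the
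above type for $\bar y$. Its solution has $e=0$. Since $Q(\tau)\ge0$, identity
\eqref{id} gives $\nu\int_s^\tau\|\bar u\|^2dr\le\ip{Q(s)x}{x}$ for every
$\tau<T$.
\end{proof}

The next statement is the key to uniqueness.

\begin{proposition}\label{key}
If $Q\in\cQ$ is a solution and $u\in L^2(s,T;U)$ is admissible, then
\begin{equation}\label{idT}
J_s(x,u)=\ip{Q(s)x}{x}+\|e\|_2^2\qquad\text{for all }x\in H.
\end{equation}
\end{proposition}

\begin{proof}
If $u$ is bounded, then $y\in C([s,T],H)$, so $Q(\tau)y(\tau)\to P_Ty(T)$ as
$\tau\to T$. Thus \eqref{idT} follows from \eqref{id}.

In general, take $u_n$ as in \eqref{approx}, with states $y_n$ and deviations
$e_n$. Then $J_s(x,u_n)\to J_s(x,u)$. The bounded case, with initial state $0$,
gives
\[
\|e_n-e_m\|_2^2=J_s(0,u_n-u_m)\to0 .
\]
So $(e_n)$ converges in $L^2(s,T;U)$. Its limit is $e$, because $y_n\to y$ in
$L^2$ and $F$ is bounded on each $[s,\tau]$ with $\tau<T$. We may therefore
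pass to the limit in \eqref{idT} for $u_n$.
\end{proof}

The last lemma is needed only to construct solutions. It is the case $P_T=0$
of the classical theory \cite{F2,AFT,LT}, and it is proved in Appendix
\ref{appB}.

\begin{lemma}\label{zero}
There is $P_0\in C([0,T],\Sigma^+(H))$, with $P_0(T)=0$ and
$[-A(\cdot)^*]^{1-\alpha}P_0(\cdot)\in C([0,T],\cL(H))$, that satisfies
\eqref{local} for $0\le t\le\tau\le T$.
\end{lemma}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{counter}}\label{sec:counter}

Let $H=U=\ell^2$, with standard basis $(\varphi_n)_{n\ge1}$, and put
\[
A\varphi_n=-\lambda_n\varphi_n,\quad\lambda_n=2^n,\qquad G=(-A)^{-\alpha},
\qquad M=0,\qquad N=P_T=I .
\]
Since $A$ is constant, selfadjoint and negative definite, the spectral theorem
gives Hypothesis \ref{h1}, with $U(t,s)=e^{(t-s)A}$ and any
$\delta\in\,]0,\alpha[$. Hypothesis \ref{h2} is clear, and
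$P_T^{1/2}L_{0T}=L_{0T}$ is closed.

Here $B^*=(-A)^{1-\alpha}$, and $k(t):=k(T,t)$ is diagonal, with entries
$k_n(t)=\lambda_n^{1-\alpha}e^{-\lambda_n(T-t)}$. For $t<T$ set
\[
v_n(t)=\Big(1+\int_t^Tk_n(r)^2\,dr\Big)^{-1}
=\Big(1+\tfrac12\lambda_n^{1-2\alpha}\big(1-e^{-2\lambda_n(T-t)}\big)\Big)^{-1}.
\]
Then $0<v_n\le1$, $v_n'=k_n^2v_n^2$, and $v_n(t)\to1$ as $t\to T$. On
$[0,\tau]$, $\tau<T$, we have $k_n\le c_\tau$ and
$v_n\le c_\tau\lambda_n^{2\alpha-1}$. As $\alpha<\frac12$, it follows that
$v=(v_n)\in C^1([0,T[\,,\ell^1)$. Define
\[
d=\sum_nv_n,\qquad R_1=\operatorname{diag}(v_n),\qquad
R_2x=R_1x-\frac{\ip{x}{v}}{d}\,v .
\]
Both $R_1$ and $R_2$ belong to $C^1([0,T[\,,\cL(H))$. We claim that, for
$j=1,2$,
\begin{equation}\label{Rj}
0\le R_j\le I,\qquad R_j'=R_jk^2R_j,\qquad R_j(t)\to I\ \text{ strongly as }t\to T .
\end{equation}
This is immediate for $R_1$. The Cauchy--Schwarz inequality gives
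$|\ip{x}{v}|^2\le d\,\ip{R_1x}{x}$, so $0\le R_2\le R_1$. From $v'=R_1k^2v$ and
$d'=\|kv\|^2$ we obtain
\[
R_2k^2R_2\,x=R_1'x-\frac{\ip{x}{v}v'+\ip{x}{v'}v}{d}+\frac{d'}{d^2}\ip{x}{v}v=R_2'x .
\]
Finally $\|v\|^2\le d$, and $d(t)\to\infty$ as $t\to T$. Hence
$\|(R_1-R_2)\varphi_n\|\le d^{-1/2}\to0$ for each $n$. The operators are
uniformly bounded, so \eqref{Rj} is proved.

Now put
\[
Q_j(t)=e^{(T-t)A}R_j(t)e^{(T-t)A},\qquad j=1,2 .
\]
By \eqref{Rj}, $Q_j$ is bounded, non-negative, norm continuous on $[0,T[$, and
tends strongly to $I$. Also
$\|(-A)^{1-\alpha}Q_j(t)\|\le\|k(t)\|\le c(T-t)^{\alpha-1}$. Thus $Q_j\in\cQ$.

Since $B^*Q_j(r)U(r,t)=k(r)R_j(r)e^{(T-t)A}$, the integrand in \eqref{IRE} is
$-W(r)$, where
\[
W(r)=e^{(T-t)A}R_j'(r)e^{(T-t)A}\ge0 .
\]
For $t<\tau<T$ we have
\[
\int_t^\tau W\,dr=e^{(T-t)A}[R_j(\tau)-R_j(t)]e^{(T-t)A},\qquad
\int_t^\tau\|W\|\,dr\le\int_t^\tau\operatorname{tr}W\,dr
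\le\operatorname{tr}e^{2(T-t)A}<\infty .
\]
So $\int_t^TW\,dr$ converges absolutely in $\cL(H)$, and by \eqref{Rj} it equals
$e^{2(T-t)A}-Q_j(t)$. This is \eqref{IRE}. Since $e^{(T-t)A}v(t)\ne0$, we have
$Q_1(t)\ne Q_2(t)$ for every $t<T$. \qed

\begin{remark}\label{gap}
The proof of \cite[Proposition 3.10]{AB} uses, in the notation of that paper,
the equality
\[
[L_{sT}^*P_T^{1/2}C(t)]^*=C(t)^*[L_{sT}^*P_T^{1/2}]^*,
\]
on the ground that $C(t)$ is bounded. The rule $(XY)^*=Y^*X^*$ holds when the
\emph{left} factor $X$ is bounded. If only $Y$ is bounded, one has in general
just $(XY)^*\supseteq Y^*X^*$. From the equality it is deduced in \cite{AB}
that $P_T^{1/2}L_{sT}$ has a bounded extension. In our example it has none: for
$u=k_n(\cdot)\varphi_n$ we have $\|L_{0T}u\|/\|u\|_2=\|k_n\|_2\to\infty$.
\end{remark}

\subsection{Proof of Theorem \ref{main}: uniqueness}

Let $P\in\cQ$ be a solution with admissible feedback controls, and let
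$\widehat u$ be its feedback control for $(s,x)$. Let $Q\in\cQ$ be any
solution. We apply \eqref{idT} to $\widehat u$, first with $P$, for which
$e=0$, and then with $Q$:
\[
\ip{P(s)x}{x}=J_s(x,\widehat u)\ge\ip{Q(s)x}{x}.
\]
Thus $P$ is the largest solution, and in particular there is at most one such
$P$. By \eqref{idT} again, $\widehat u$ minimizes $J_s(x,\cdot)$ among
admissible controls. It is the only minimizer, by strict convexity.

If $P_T^{1/2}L_{0T}$ is bounded, then $D(K)=L^2(0,T;U)$. By Lemma \ref{loop},
every solution then has admissible feedback controls, so there is at most one
solution. This proves (a) and (b), except for the existence of $P$.

\subsection{Proof of Theorem \ref{main}: existence and non-uniqueness}

We first use $P_0$ to remove the running cost. Put $Z=N^{-1/2}B^*P_0$, which is
norm continuous on $[0,T]$. Define $g(t)\in\cL(U,H)$ for $t<T$, and
$C(t)\in\cL(H)$ for $t\le T$, by
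\begin{align}
g(t)N(t)^{1/2}&=P_T^{1/2}k(T,t)-\int_t^Tg(r)Z(r)k(r,t)\,dr,\label{g}\\
C(t)&=P_T^{1/2}U(T,t)-\int_t^Tg(r)Z(r)U(r,t)\,dr.\label{C}
\end{align}
The Neumann series solves \eqref{g}. It shows that $g$ is norm continuous on
$[0,T[$, with $\|g(t)\|\le c(T-t)^{\alpha-1}$. Hence $C$ is bounded and norm
continuous on $[0,T[$, and both $C(t)$ and $C(t)^*$ tend strongly to
$C(T)=P_T^{1/2}$. Taking adjoints in \eqref{C} and using \eqref{kernel} and
\eqref{g}, we find
\begin{equation}\label{Cstar}
\|[-A(t)^*]^{1-\alpha}C(t)^*\|\le c(T-t)^{\alpha-1},\qquad N^{-1/2}B^*C^*=g^* .
\end{equation}

\begin{lemma}\label{red}
Let $s\le t\le T$, let $u$ be bounded on $[s,t]$, and let $y$ be its state. Then
\[
C(t)y(t)=C(s)x+\int_s^tg(r)w(r)\,dr,\qquad\text{where } w=N^{1/2}u+Zy .
\]
\end{lemma}

\begin{proof}
By \eqref{C} and \eqref{stop}, the vector $C(t)y(t)-\int_s^tgZy\,dr$ equals
\[
C(s)x+\int_s^tP_T^{1/2}k(T,q)u(q)\,dq
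-\int_s^Tg(r)Z(r)\int_s^{\min(r,t)}k(r,q)u(q)\,dq\,dr .
\]
By Fubini's theorem and \eqref{g}, this is $C(s)x+\int_s^tgN^{1/2}u\,dq$.
\end{proof}

Let $\Lambda w=\int_0^Tgw\,dr$, with domain
$L^\infty(0,T;U)\subset L^2(0,T;U)$, and let $\Theta=N^{1/2}+ZL_0$. Since $L_0$
is a Volterra operator, $\Theta$ is an automorphism of both $L^2$ and
$L^\infty$. Lemma \ref{red}, with $s=0$, $t=T$ and $x=0$, says that
$K_0=\Lambda\Theta$. Hence $\Lambda$ is closable and
\begin{equation}\label{KL}
K=\overline\Lambda\,\Theta .
\end{equation}
Consequently the space
\[
\cV_0:=D(\Lambda^*)=\{\eta\in H:\ g(\cdot)^*\eta\in L^2(0,T;U)\},
\qquad \Lambda^*\eta=g(\cdot)^*\eta,
\]
is dense in $H$. By the closed graph theorem, it equals $H$ if and only if $K$
is bounded. Since $\Lambda^*$ is closed and $g$ is bounded away from $T$, the
forms
\[
a_t(\eta,\zeta)=\ip{\eta}{\zeta}+\int_t^T\ip{g(r)^*\eta}{g(r)^*\zeta}\,dr,
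\qquad 0\le t<T,
\]
define equivalent Hilbert norms on $\cV_0$.

Let $\cV$ be any closed subspace of the Hilbert space $\cV_0$ that is dense in
$H$. For $\xi\in H$, Riesz's theorem defines $R(t)\xi\in\cV$ by
\begin{equation}\label{R}
a_t(R(t)\xi,\zeta)=\ip{\xi}{\zeta}\qquad\text{for all }\zeta\in\cV .
\end{equation}
The range of $R(t)$ is dense in $\cV$, since by \eqref{R} only $0$ is
$a_t$-orthogonal to it. Completing the square gives
\begin{equation}\label{var}
\ip{R(t)\xi}{\xi}=\max_{\zeta\in\cV}\big[\,2\re\ip{\xi}{\zeta}-a_t(\zeta,\zeta)\big].
\end{equation}
So $0\le R(t)\le I$, and $R(t)$ increases with $\cV$.

\begin{lemma}\label{family}
We have $R'=Rgg^*R$ in $\cL(H)$ on $[0,T[$, and $R(t)\to I$ strongly as
$t\to T$. The function $Q_{\cV}=P_0+C^*RC$ is a solution in $\cQ$.
\end{lemma}

\begin{proof}
Let $s<t<T$. By \eqref{R},
$\ip{[R(t)-R(s)]\xi}{\zeta}=(a_s-a_t)(R(t)\xi,R(s)\zeta)$, that is,
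\[
R(t)-R(s)=R(s)\Big(\int_s^tgg^*\,dr\Big)R(t).
\]
This gives first the continuity of $R$ and then the differential equation. For
$\xi\in\cV$, the choice $\zeta=\xi$ in \eqref{var} yields
\[
\|(I-R(t))\xi\|^2\le\ip{(I-R(t))\xi}{\xi}\le\int_t^T\|g^*\xi\|^2\,dr\to0 .
\]
As $\cV$ is dense in $H$, $R(t)\to I$ strongly. Together with \eqref{Cstar} and
Lemma \ref{zero}, this shows that $Q_{\cV}\in\cQ$, and that $F=B^*Q_{\cV}$
satisfies
\begin{equation}\label{gain}
N^{-1/2}F=Z+g^*RC .
\end{equation}
Now let $y=U(\cdot,t)x$ and $\xi=Cy$. By Lemma \ref{red}, $\xi'=gZy$. Hence
\[
\frac{d}{dr}\ip{R\xi}{\xi}=\|g^*R\xi\|^2+2\re\ip{g^*R\xi}{Zy}
=\|N^{-1/2}Fy\|^2-\|Zy\|^2 .
\]
Equation \eqref{local} for $P_0$ says that
$\frac{d}{dr}\ip{P_0y}{y}=\|Zy\|^2-\ip{My}{y}$. Adding, we get
$\frac{d}{dr}\ip{Q_{\cV}y}{y}=-\ip{Sy}{y}$. Integration over $[t,\tau]$ and
polarization give \eqref{local} for $Q_{\cV}$.
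\end{proof}

\noindent{\bf Existence of $P$.}
Put $P=Q_{\cV_0}$, and let $(\bar y,\bar u)$ solve \eqref{cl} for $P$. Set
$\xi=C\bar y$ and $w=N^{1/2}\bar u+Z\bar y$ on $[s,T[$, and $w=0$ on $[0,s[$. By
\eqref{gain}, $w=-g^*R\xi$ on $[s,T[$. Lemmas \ref{red} and \ref{family} then
give
\[
(R\xi)'=Rgg^*R\xi+Rgw=0 .
\]
So $w=-g^*\eta$ on $[s,T[$, with $\eta=R(s)C(s)x\in\cV_0$. In particular
$w\in L^2$, and \eqref{R} becomes
\[
\ip{w}{\Lambda^*\zeta}_{L^2}=\ip{\eta-C(s)x}{\zeta}
\qquad\text{for all }\zeta\in D(\Lambda^*).
\]
Thus $w\in D(\Lambda^{**})=D(\overline\Lambda)$. The difference
$w-\Theta\bar u=\chi_{[s,T]}ZU(\cdot,s)x$ is bounded, so
$\Theta\bar u\in D(\overline\Lambda)$ too. By \eqref{KL}, $\bar u$ is
admissible. This completes the proof of (a) and (b).

\medskip
\noindent{\bf Proof of (c).}
Let $K$ be unbounded, so that $\cV_0\ne H$. Suppose that $\cV_j$ is closed in
$\cV_0$ and dense in $H$. Then $\cV_j$ is not closed in $H$, so the set
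$\{\zeta\in\cV_j:\|\zeta\|_H\le1\}$ is unbounded in $\cV_j$. By the uniform
boundedness principle, some continuous linear functional on $\cV_j$ is
unbounded on this set. Its kernel $\cV_{j+1}$ is a proper closed subspace of
$\cV_j$. It is still dense in $H$, because the functional is discontinuous for
the norm of $H$. We obtain a chain
$\cV_0\supsetneq\cV_1\supsetneq\cdots$, with operators $R_j$ and solutions
$Q_{\cV_j}$.

These solutions are distinct. Suppose that $Q_{\cV_i}=Q_{\cV_j}$ with $i<j$,
and put $\Delta=R_i-R_j\ge0$. Then $C^*\Delta C=0$, so $C^*\Delta=0$, and
\eqref{Cstar} gives $g^*\Delta=0$. Therefore
\[
\Delta'=\Delta gg^*R_i+R_jgg^*\Delta=0 .
\]
Since $\Delta(t)\to0$ strongly as $t\to T$, we get $\Delta=0$. Then the range
of $R_i(0)$, which is dense in $\cV_i$, lies in the proper closed subspace
$\cV_j$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{reg}}

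Let $u$ be admissible and bounded on compact subsets of $[s,T[$. Comparing
\eqref{id} with \eqref{idT}, we see that $\|P(t)^{1/2}y(t)\|^2\le J_s(x,u)$ for
all $t\in[s,T[$. Take $u_n\to\widehat u$ as in \eqref{approx}, with states
$y_n$, and apply this to $\widehat u-u_n$ with initial state $0$:
\[
\sup_{s\le t<T}\|P(t)^{1/2}[\widehat y(t)-y_n(t)]\|^2\le J_s(0,\widehat u-u_n)\to0 .
\]
The square root is strongly continuous on bounded subsets of $\Sigma^+(H)$. So
each $P(\cdot)^{1/2}y_n(\cdot)$ extends continuously to $[s,T]$, with value
$P_T^{1/2}U(T,s)x+Ku_n$ at $T$. The theorem follows by uniform convergence.
\qed

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{fund}}\label{appA}

Let $t<\tau$. Test \eqref{local} against $z=[-A(t)]^{1-\alpha}\zeta$, for which
$U(r,t)z=E(r,t)^*\zeta$, and let $\zeta$ tend in $H$ to
$[-A(t)]^\alpha G(t)v$, with $v\in U$. By \eqref{kernel} we obtain, in the weak
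sense,
\begin{equation}\label{F}
F(t)=k(\tau,t)^*Q(\tau)U(\tau,t)+\int_t^\tau k(r,t)^*S(r)U(r,t)\,dr .
\end{equation}
Since $S$ is bounded, this shows that $F$, and hence $S$, is norm continuous on
$[s,\tau[$.

Fix $r\in\,]s,\tau]$. By \eqref{stop}, the path $t\mapsto U(r,t)y(t)$ is
absolutely continuous on $[s,r]$, has derivative $k(r,t)u(t)$, and joins
$U(r,s)x$ to $y(r)$. So, for every selfadjoint $X\in\cL(H)$,
\[
\ip{Xy(r)}{y(r)}=\ip{XU(r,s)x}{U(r,s)x}
+2\re\int_s^r\ip{k(r,t)^*XU(r,t)y(t)}{u(t)}\,dt .
\]
Take $X=S(r)$ and integrate over $r\in[s,\tau]$. Then add the same formula with
$r=\tau$ and $X=Q(\tau)$. Fubini's theorem applies by \eqref{kernel}, and
\eqref{local} and \eqref{F} give
\[
\ip{Q(\tau)y(\tau)}{y(\tau)}+\int_s^\tau\ip{Sy}{y}\,dr
=\ip{Q(s)x}{x}+2\re\int_s^\tau\ip{Fy}{u}\,dt .
\]
Adding $\int_s^\tau(\|N^{1/2}u\|^2+\|N^{-1/2}Fy\|^2)\,dr$ to both sides yields
\eqref{id}. \qed

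\section{Proof of Lemma \ref{zero}}\label{appB}

Consider the Volterra equation
\[
F(t)=\int_t^Tk(r,t)^*S(r)U(r,t)\,dr,\qquad S=M-F^*N^{-1}F .
\]
Its kernel is weakly singular and its nonlinearity is Lipschitz on bounded
sets. By the contraction principle it has a norm continuous solution, either on
$[0,T]$, or on a maximal interval $]a,T]$ on which $F$ is unbounded. On the
interval of existence put
\[
P_0(t)=\int_t^TU(r,t)^*S(r)U(r,t)\,dr .
\]
Then $P_0$ is selfadjoint and norm continuous. The function
$[-A(t)^*]^{1-\alpha}P_0(t)=\int_t^TE(r,t)S(r)U(r,t)\,dr$ is norm continuous as
well, and $B^*P_0=F$. So $P_0$ satisfies \eqref{local}. It remains to prove that
$P_0\ge0$ and that $F$ is bounded.

Fix $s<T$ in the interval of existence and $x\in H$. Let $(\bar y,\bar u)$ be
the continuous solution of \eqref{cl} on $[s,T]$. The constants below depend
only on the data of the problem. Lemma \ref{fund} with $\tau=T$, and the
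inequality $S\le M$, give
\[
\nu\|\bar u\|_2^2\le\ip{P_0(s)x}{x}\le c\|x\|^2 .
\]
Hence $P_0(s)\ge0$ and $\|\bar y\|_2\le c\|x\|$. Next, polarize \eqref{id} on
$[t,T]$, and insert the two pairs $(\bar y,\bar u)$ and $(U(\cdot,t)z,0)$, with
$z\in H$ arbitrary. The first pair has $e=0$, so
\[
P_0(t)\bar y(t)=\int_t^TU(r,t)^*M(r)\bar y(r)\,dr .
\]
Apply $N(t)^{-1}B(t)^*$ and split the integral at $r=t+\eps$:
\[
\|\bar u(t)\|\le c\int_t^T(r-t)^{\alpha-1}\|\bar y(r)\|\,dr
\le c\,\eps^\alpha\|\bar y\|_\infty+c\,\eps^{\alpha-1}\|x\| .
\]
Since $\|\bar y\|_\infty\le c\|x\|+c\|\bar u\|_\infty$, a small fixed $\eps$
gives $\|\bar u\|_\infty\le c\|x\|$. In particular
$\|F(s)x\|=\|N(s)\bar u(s)\|\le c\|x\|$. So $F$ is bounded, and it exists on all
of $[0,T]$. \qed

\end{document}
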